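# Lean is nearly enough: Near-optimal recall from linear dimensionality reduction on Gaussian databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search systems use compressed embeddings to form a shortlist of candidates, which they then re-rank exactly. Linear projections make this first stage cheap, and they have been observed to compete with deep nonlinear encoders. The Eckart–Young theorem explains this for squared error. It says nothing about recall, which depends only on the order of the largest scores.

In this work, we prove a counterpart for recall. The database consists of $n$ independent draws from a Gaussian with arbitrary covariance. The queries follow a separate distribution, which may be any Gaussian or, more generally, a well-spread sub-Gaussian one. Consider any encoder, fixed before the database is drawn, that stores $d$ real numbers and $b$ bits per vector and scores by inner products or distances. We show that the query-aware LeanVec projection, taken without orthonormality constraints, matches its recall up to $\varepsilon$ using
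$$O\Big(d\log\frac{2\kappa}{k\varepsilon}+b+\log\frac{2n}{k\varepsilon}\Big)$$
dimensions. Here $k$ is the number of neighbors sought and both methods use a shortlist of the same size $\kappa$. The bound does not depend on the ambient dimensionality or the covariances, and its $\log n$ term is necessary. For Gaussian mixtures, it holds with one projection per component and calibrated scores.

## 1 INTRODUCTION

Searching a large collection of embeddings is limited by how much data must be fetched for each candidate. A common remedy is to search over short surrogates of the vectors and consult the originals only for a small shortlist. The quality of the surrogates is measured by recall, the fraction of the true neighbors that reach the shortlist.

LeanVec (Tepper et al., 2023) builds its surrogates with a linear projection, chosen to minimize the squared error of the inner products under the query distribution. That distribution may differ from the one of the database. Its authors found this choice about as accurate as neural dimensionality reduction. They also found a dataset that resists linear reduction, and later obtained gains with piecewise linear maps (Tepper et al., 2024). These observations raise a basic question: *how much recall is lost by insisting on a linear map and training it on squared error?*

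Classical low-rank approximation does not answer it. A scoring function can have enormous squared error and still rank perfectly. A single real coordinate can hold arbitrarily many bits, so rate-distortion bounds do not apply either. Moreover, recall concerns events of probability about $k/n$, on which an encoder may spend all of its capacity. Known lower bounds on embedding dimensionality concern particular hard families of relevance patterns (Weller et al., 2025; Arvanitakis et al., 2026; Bangachev et al., 2026). They do not identify a near-optimal encoder for a given pair of distributions.

In this work, we answer the question, up to a logarithmic factor, for Gaussian databases, regular queries (Definition 1), and encoders fixed before the database is drawn. Our contributions in this setting are as follows:

- We show that the unconstrained LeanVec projection matches the recall of every nonlinear encoder or quantizer, up to $\varepsilon$ and with the same shortlist size (Theorem 1). For fixed $\varepsilon$ and $\kappa/k$, it needs $O(d+b+\log n)$ dimensions against $d$ real numbers and $b$ bits. No continuity or efficiency is required of the competitor.
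- For centered Gaussian queries, we turn the LeanVec loss into a lower bound for all such encoders (Corollary 1). When the query–database spectrum decays as $j^{-\alpha}$ with $1<\alpha<2$, and $k,\kappa$ are fixed, the optimal dimensionality is $\Theta((\log n)^{1/(\alpha-1)})$, provided the ambient dimensionality is at least that large.
- We extend the comparison to Gaussian mixtures with any number of components, using a component label, one projection per component, and calibrated scores (Corollary 2).
- We show that a comparison at equal dimensionality is false. One nonlinear coordinate can have recall tending to one where $\Omega(\log n)$ linear coordinates have recall tending to zero (Proposition 2).

Section 2 presents the model and the main theorem. Section 3 covers its consequences and limits, Section 4 discusses earlier work, and Section 5 concludes. The main proofs are in the appendices.

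## 2 Comparing LeanVec with arbitrary encoders

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^D$, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $|\cdot|$ for the Euclidean norm. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

**Search.** Fix $1\le k\le\kappa<n$. For a query $q$ and database vectors $x_1,\dots,x_n\in\mathbb R^D$, let $\mathcal N$ hold the indices of the $k$ largest inner products $\langle q,x_i\rangle$. A *scorer* is a family of real Borel functions $s_i(q,x)$, which may depend on the index $i$. Its shortlist $\mathcal S$ holds the indices of the $\kappa$ largest values $s_i(q,x_i)$. Ties are always broken by index. The recall after exact re-ranking is
$$\operatorname{Rec}(s)=\tfrac1k\,\mathbb E\,|\mathcal N\cap\mathcal S| .$$

**Data.** The vectors $x_i\sim N(\mu_i,K_i)$ are independent, with arbitrary means and positive definite covariances. The main case is that of identical distributions, and the extra generality will give mixtures. The query is independent of the database, is almost surely nonzero, and has a positive definite second moment $K_Q=\mathbb E\,qq^\top$.

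**Definition 1.** The queries are *$L$-regular*, for $L\ge1$, if $\xi=K_Q^{-1/2}q$ satisfies
$$\Pr\big(|\langle\theta,\xi\rangle|>t\big)\le2e^{-t^2/L^2}\quad\text{for every unit vector }\theta\text{ and }t>0,\tag{1}$$
$$\Pr\big(|\Pi\xi|^2<m/L^2\big)\le2e^{-m/L^2}\quad\text{for every }m\text{ and orthogonal projection }\Pi\text{ of rank }m.\tag{2}$$

Gaussian queries are $\sqrt8$-regular whatever their mean and covariance (Appendix A). No relation between $K_Q$ and the $K_i$ is assumed.

### 2.1 A model for nonlinear encoders and quantizers

**Definition 2.** A class of Borel subsets of $\mathbb R^D$ has *complexity $(d,b)$* if there is a Borel partition of $\mathbb R^D$ into at most $2^b$ cells such that the class, restricted to any one cell, has VC dimension at most $d+1$. A scorer has complexity $(d,b)$ if, for each $i$, the class of all sets $\{x:s_i(q,x)>t\}$ and $\{x:s_i(q,x)\ge t\}$, over all $q$ and $t$, does.

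Suppose that $x$ is stored as a vector $g(x)\in\mathbb R^d$ and a $b$-bit tag $j=j(x)$, and is scored by
$$\langle f_j(q),g(x)\rangle+h_j(q)\qquad\text{or}\qquad-|f_j(q)-g(x)| .$$
Halfspaces and balls in $\mathbb R^d$ have VC dimension $d+1$, so these scorers have complexity $(d,b)$ for arbitrary Borel maps $f_j,g,h_j$. The case $b=0$ covers dual encoders of any architecture, trained with any loss. The case $d=0$ covers every $b$-bit quantizer with any decoder. Randomized encoders, and encoders trained on an independent sample, are covered by conditioning.

### 2.2 Query-aware linear dimensionality reduction

For $x\sim N(\mu,K)$, take the singular value decomposition $K_Q^{1/2}K^{1/2}=U\Sigma V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_D>0$. Let $U_m$ hold the first $m$ columns of $U$. The *LeanVec score* in dimension $m$ is
$$\ell(q,x)=\langle q,\mu\rangle+\langle Aq,\,B(x-\mu)\rangle,\qquad A=U_m^\top K_Q^{-1/2},\quad B=U_m^\top K_Q^{1/2}.$$
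If $m\ge D$, all coordinates are kept. These matrices minimize the LeanVec-OOD loss on the centered data once its orthonormality constraints are dropped. This solution is the LeanVec-Sphering method of Tepper et al. (2024). When $K_Q=K$, it gives the PCA scores of LeanVec-ID.

Set $u=V^\top K^{-1/2}(x-\mu)\sim\gamma$ and replace $\xi$ by $U^\top\xi$, which preserves (1) and (2). Then
$$\langle q,x\rangle=\langle q,\mu\rangle+\sum_{j\le D}\sigma_j\xi_ju_j,\qquad \ell(q,x)=\langle q,\mu\rangle+\sum_{j\le m}\sigma_j\xi_ju_j.\tag{3}$$
Given $q$, the two scores are jointly Gaussian with correlation $\rho\ge0$, where
$$1-\rho^2=\frac{\sum_{j>m}\sigma_j^2\xi_j^2}{\sum_{j\le D}\sigma_j^2\xi_j^2}.\tag{4}$$

Let $\ell_i$ be the score built from $(\mu_i,K_i)$. We write $\operatorname{Rec}^*_m$ for the best recall of a rule that selects $\kappa$ indices knowing only the distributions, the query, and the numbers $\ell_i(q,x_i)$. Such a rule can calibrate scores whose errors have different variances.

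### 2.3 Matching the recall of any scorer with a linear projection

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let the database vectors be independent Gaussians and let the queries be $L$-regular. Let $s$ be a scorer of complexity $(d,b)$, fixed before the database is drawn. If $\varepsilon\in(0,1)$ and*
$$m\ \ge\ C_0L^4\Big(d\log\frac{2\kappa}{k\varepsilon}+b+\log\frac{2n}{k\varepsilon}\Big),\tag{5}$$
*then*
$$\operatorname{Rec}(s)\le\operatorname{Rec}^*_m+\varepsilon .$$
*If all the covariances $K_i$ are equal, then $\operatorname{Rec}^*_m=\operatorname{Rec}(\ell)$. That is, it suffices to shortlist the $\kappa$ largest LeanVec scores.*

The proof is in Appendix D. The projection depends only on second-order statistics. It is therefore competitive against all scorers, and for all $n,k,\kappa$ satisfying (5), at once.

### 2.4 A Gaussian inequality for sets of low complexity

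Fix the query and all database vectors but one. The remaining vector is a true neighbor when it lies in a halfspace $G$. It is shortlisted when it lies in a set $H$ from a class of low complexity. We need to bound the overlap of $H$ and $G$.

For standard normal variables $Z_1,Z_2$ with correlation $r$, define
$$J_r(a,c)=\Pr\big(Z_1\le\Phi^{-1}(a),\ Z_2\le\Phi^{-1}(c)\big).$$
A superlevel set of the LeanVec score with the same measure as $H$ has overlap $J_\rho(\gamma(H),\gamma(G))$ with $G$. The next proposition shows that $H$ can hardly do better, even though it is chosen after seeing the query.

**Proposition 1.** *Let $m<D$ and $\sigma_1\ge\dots\ge\sigma_D>0$. Let $\xi\ne0$ satisfy (1) and (2), let $\rho$ be given by (4), and let $\omega$ be any further random element. Let $H=H(\xi,\omega)$ be chosen measurably from a fixed class $\mathcal H$ of complexity $(d,b)$, and let $G=\{u:\sum_j\sigma_j\xi_ju_j>\vartheta(\xi,\omega)\}$ for a real threshold $\vartheta$. If $\zeta,\beta\in(0,\frac12]$ and*
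$$m\ge CL^4\big((d+1)\log(1/\zeta)+b+\log(1/\beta)\big),$$
*then*
$$\mathbb E\Big(\gamma(H\cap G)-J_\rho\big(\gamma(H),\gamma(G)\big)\Big)_+\le\zeta\,\mathbb E\big[\gamma(H)+\gamma(G)\big]+\beta .$$

The proof (Appendices B and C) reveals the database vector gradually and follows the conditional probabilities of $H$ and $G$. We first reveal enough of the leading coordinates that no direction of the remaining uncertainty is dominant. From then on, the query direction is spread over at least $m$ dimensions, while the sets in $\mathcal H$ respond to far fewer. The two probabilities therefore move almost independently.

We start this comparison only once $G$ has become reasonably likely. That makes the main error term proportional to the measures of the sets, and it is why $d$ is multiplied by $\log(\kappa/k)$ in (5) rather than by $\log n$.

## 3 Consequences and limits

**The target dimensionality.** For identically distributed vectors, let $\Delta_m=\sum_{j>m}\sigma_j^2/\sum_j\sigma_j^2$ be the normalized LeanVec loss. It governs nonlinear encoders as well as linear ones (the proof is in Appendix E).

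**Corollary 1.** *Let the $x_i$ be i.i.d. $N(\mu,K)$ and let $q\sim N(0,K_Q)$. There is an absolute constant $C_1$ such that:*

1. *If $\Delta_m\log(n/k)\le1/C_1$, then LeanVec in dimension $m$ has recall at least $0.9$.*
2. *If $\Delta_m\log(n/k)\ge C_1\log(2\kappa/k)$ for some $m\ge C_1\big(d\log(2\kappa/k)+b+\log(2n/k)\big)$, then every fixed scorer of complexity $(d,b)$ has recall at most $0.1$.*

For example, fix $k,\kappa$ and $1<\alpha<2$. Let $\sigma_j^2=\Theta(j^{-\alpha})$ and $D\ge(\log n)^{1/(\alpha-1)}$. Then $\Delta_m=O(m^{1-\alpha})$, with a matching lower bound for $m\le D/2$. Since $(\log n)^{1/(\alpha-1)}$ grows faster than $\log n$, a recall of $0.9$ requires
$$d+b=\Omega\big((\log n)^{1/(\alpha-1)}\big).$$
LeanVec reaches that recall with a dimensionality of the same order.

**Clustered databases.** Suppose that the $x_i$ are i.i.d. from a mixture of nondegenerate Gaussians. At indexing time, draw a component label for each vector from its posterior. Store the label and the $m$ LeanVec coordinates for that component. Given the labels, the vectors are independent Gaussians. Applying Theorem 1 and averaging over the labels gives the following.

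**Corollary 2.** *For such a mixture and $L$-regular queries, under (5), the best shortlist computed from the query, the labels, and the per-component LeanVec scores has recall at least $\operatorname{Rec}(s)-\varepsilon$ for every fixed scorer $s$ of complexity $(d,b)$.*

The number of components affects the cost of the label and of preprocessing the query, but not $m$. This supports the piecewise linear architecture of GleanVec (Tepper et al., 2024), although that method uses $k$-means tags and uncalibrated scores.

**The precision of the stored coordinates.** Theorem 1 remains true if every coordinate of $B(x-\mu)$ is corrupted by independent Gaussian noise of a common variance at most $\frac34\sigma_m^2$. Here $\ell$ is replaced by the conditional expectation of the true score given $q$ and the noisy coordinates. We verify this at the end of Appendix D. Under the additive-noise model of scalar quantization, a single step size of order $\sigma_m$ is thus enough.

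**Tightness.** The additive $\log n$ in (5) cannot be removed, even for isotropic data (the proof is in Appendix E).

**Proposition 2.** *Let $q,x_1,\dots,x_n$ be independent standard Gaussians in dimension $D=\lfloor(\log n)/10\rfloor$, with $k=1$ and $\kappa=\lceil n^{1/3}\rceil$. As $n\to\infty$, the scorer $s(q,x)=|x|$, of complexity $(1,0)$, has recall tending to $1$. LeanVec in any dimension $m\le D/5$ has recall tending to $0$.*

We do not know whether the logarithm multiplying $d$ is necessary.

**The role of the assumptions.** Some restriction on training with the database itself is unavoidable. If the encoders may depend on it freely, the query encoder can carry out the search, and $2k+1$ dimensions give perfect recall (Alon et al., 1985). Our results concern exact shortlists, so they do not account for the errors of a graph index. The constants are not optimized, and the theorem is not a numerical prediction at any particular dimensionality.

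## 4 Related Work

For squared error, the optimality of truncated singular value decompositions goes back to Schmidt (1907) and Eckart and Young (1936), and it extends to nonlinear encoders. The query-aware loss and its closed-form minimizer are taken from Tepper et al. (2023, 2024). Tepper et al. (2026) compute the distortion of project-then-quantize schemes, show that PCA nearly minimizes it among subspaces, and derive a recall estimator. Sao (2026) studies rankings under random projections in Gaussian models. These recall and ranking analyses concern linear maps.

A second line of work bounds the dimensionality of arbitrary embeddings. Weller et al. (2025) and Bangachev et al. (2026) study the exact realization of relevance matrices through sign-rank and margin. Kamath et al. (2020) introduce approximate versions of these notions. The closest result to ours is by Arvanitakis et al. (2026). They construct triplet comparisons, realizable in dimension $D$, of which any embedding in a small constant fraction of that dimension satisfies little more than half. Their argument also uses VC dimension, and it lets the embedding depend on the instance. Theorem 1 instead treats every pair of covariances and top-$k$ recall, and compares all fixed encoders with one explicit method. To our knowledge, no such comparison was known.

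For finite codes, Alon and Klartag (2017) determine the worst-case number of bits needed to approximate inner products. Ingber et al. (2015) determine rates for similarity queries on memoryless Gaussian sources. Neither result constrains real-valued encoders.

Proposition 1 is modeled on the noise stability theorem of Borell (1985), in which the correlation between the two Gaussian vectors is given in advance. Here both sets are evaluated on the same vector, and an effective correlation arises from the complexity of $\mathcal H$. The use of $J_r$ and its Hessian as a potential is due to Mossel and Neeman (2015). Following the measure and barycenter of a set along a Brownian motion is due to Eldan (2015). Our initial decomposition of the vector is the reverse water-filling of rate-distortion theory.

## 5 CONCLUSIONS

We showed that, for Gaussian databases and regular queries, the projection minimizing the unconstrained LeanVec loss is nearly optimal for recall among all encoders fixed in advance. For a fixed tolerance and re-ranking ratio, nonlinearity saves at most a constant factor and an additive $O(\log n)$ in dimensionality. For Gaussian mixtures, the same holds once the component is recorded and the scores are calibrated.

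Two questions remain open. One is whether the logarithm multiplying $d$ can be removed. The other is whether the database can be log-concave instead of Gaussian.

## A Standard tools

Let $I(a)=\varphi(\Phi^{-1}(a))$, with $I(0)=I(1)=0$. This function is concave and symmetric about $\frac12$. It satisfies $I(a)\le a\sqrt{2\log(1/a)}$, and $a\sqrt{\log(2/a)}\le CI(a)$ for $a\le\frac12$.

We write $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. The Gaussian width of $\Theta\subset\mathbb R^D$ is $\operatorname{gw}(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle\theta,y\rangle$ with $y\sim\gamma$, and $\operatorname{rad}(\Theta)=\sup_{\theta\in\Theta}|\theta|$. The closed $M$-neighborhood of a set $F$ is $F^M$. We use the following known facts.

**(F1)** If $z\sim\gamma$ and $E,E'$ are events on the same probability space, then $|\mathbb E[z1_E]|\le I(\Pr E)$ and $|\mathbb E[z(1_E-1_{E'})]|\le\Pr(E\triangle E')^{1/2}$. Both follow by projecting on a unit vector, using rearrangement for the first and Cauchy–Schwarz for the second.

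**(F2)** $J_r(a,c)$ is nondecreasing in $r$ (Slepian's inequality). For $0\le r\le1$, we have $J_r(a,c)\le(ac)^{1/(1+r)}$ (hypercontractivity).

**(F3)** $\gamma(F^M)\ge\Phi(\Phi^{-1}(\gamma(F))+M)$ (Gaussian isoperimetry).

**(F4)** If probability measures on $\mathbb R^D$ satisfy $\nu(F)\le\nu'(F^M)+p$ for all closed $F$, they have a coupling $(z,z')$ with $\Pr(|z-z'|>M)\le p$ (Strassen, 1965).

**(F5)** For any probability measure $\nu$ and $p\in(0,1)$, a class of VC dimension at most $d+1$ contains a $p$-net of size at most $(C/p)^{d+1}$ for the distance $\nu(H\triangle H')$ (Haussler, 1995).

**(F6)** Let $w$ satisfy (1), and let $\Theta$ be bounded with $0\in\Theta$. With probability at least $1-2e^{-t^2}$, we have $\sup_{\theta\in\Theta}\langle\theta,w\rangle\le CL(\operatorname{gw}(\Theta)+t\operatorname{rad}(\Theta))$. This is Talagrand's majorizing measure theorem, as stated by Liaw et al. (2017, Theorem 4.1).

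**(F7)** Let $y,y'$ be standard Gaussian vectors with $\mathbb E\,y'y^\top=\rho\,\mathrm{Id}$ and $\rho\ge0$. If $F$ has a piecewise smooth boundary with Gaussian surface area $\gamma^+(F)$, then $\Pr(y\in F,\,y'\notin F)\le\gamma^+(F)\arccos(\rho)/\sqrt{2\pi}$ (Ledoux, 1994).

**Gaussian queries are regular.** If $q$ is Gaussian, then $\xi\sim N(\bar\xi,\mathrm{Id}-\bar\xi\bar\xi^\top)$ with $|\bar\xi|\le1$. For $t\ge2$, the left side of (1) is at most $2e^{-(t-1)^2/2}\le2e^{-t^2/8}$. For $t<2$, the bound $2e^{-t^2/8}$ exceeds one. The range of $\Pi$ contains an $(m-1)$-dimensional subspace orthogonal to $\bar\xi$, on which $\xi$ is standard. Hence
$$\Pr(|\Pi\xi|^2<m/8)\le e^{3m/16}\,\mathbb Ee^{-\frac32\chi^2_{m-1}}=e^{3m/16}2^{1-m}\le2e^{-m/8}.$$

## B Barycenters of sets of low complexity

For a Borel set $H$, let $\chi(H)=\int_Hz\,d\gamma(z)$.

**Lemma 1.** *Let $\mathcal H$ have complexity $(d,b)$, let $w$ satisfy (1), and let $\eta,p\in(0,\frac12]$. Set*
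$$R=CL\sqrt{b+(d+1)\log(1/\eta)+\log(1/p)} .$$
*With probability at least $1-p$, every $H\in\mathcal H$ satisfies*
$$\langle\chi(H),w\rangle\le R\,I(\gamma(H))+5\eta|w|.\tag{6}$$

*Proof.* We construct a set $\Theta\ni0$ with $\operatorname{rad}(\Theta)\le C$ and $\operatorname{gw}(\Theta)\le C\sqrt{b+(d+1)\log(1/\eta)}$, such that each $\chi(H)$ lies within $5\eta$ of $I(\gamma(H))\,\Theta$. The lemma then follows from (F6).

**Decoupling the tag.** Let $\Omega_j$ be the cells of positive measure $p_j$. Call a cell heavy if $p_j\ge\eta^22^{-b}$. The other cells have total measure at most $\eta^2$. Put $M=2\sqrt{2\log(2^b/\eta^4)}$.

If $\Omega_j$ is heavy and $\gamma(F\mid\Omega_j)>\eta^2$, then $\gamma(F)\ge\eta^42^{-b}$, so (F3) gives $\gamma(F^M)\ge\Phi(M/2)\ge1-\eta^2$. Thus $\gamma(F\mid\Omega_j)\le\gamma(F^M)+\eta^2$ for every closed $F$.

Couple $\gamma(\cdot\mid\Omega_j)$ with $\gamma$ by (F4) for each heavy cell, and independently for the other cells. Mixing these couplings with weights $p_j$ gives $z,z'\sim\gamma$ such that $z'$ is independent of the cell of $z$ and $\Pr(|z-z'|>M)\le2\eta^2$. We split
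$$\chi(H)=\mathbb E[(z-z')1_H(z)]+\mathbb E[z'1_H(z)].\tag{7}$$

**The first term.** Let $e=(z-z')1\{|z-z'|\le M\}$ and define
$$\Theta_1=\{0\}\cup\big\{\pm\mathbb E[e1_E]/I(\Pr E)\ :\ 0<\Pr E\le\tfrac12\big\}.$$
By (F1), $|\mathbb E[(z-z'-e)1_E]|\le2\sqrt2\,\eta\le3\eta$ for every event $E$. Since $\mathbb E[z-z']=0$, replacing $H$ by its complement only changes the sign of the first term of (7). That term is therefore within $3\eta$ of $I(\gamma(H))\,\Theta_1$.

Jensen's inequality gives $\mathbb E[\,|X|\mid E\,]\le\|X\|_{\psi_2}\sqrt{\log(2/\Pr E)}$. Hence, for every fixed $y$,
$$\sup_{\theta\in\Theta_1}\langle\theta,y\rangle\le C\,\|\langle e,y\rangle\|_{\psi_2}.$$
As $|\langle e,y\rangle|\le|\langle z,y\rangle|+|\langle z',y\rangle|$, we get $\operatorname{rad}(\Theta_1)\le C$.

For the width, let $X(y)=\mathbb E_e\exp(\langle e,y\rangle^2/4M^2)\ge1$. By concavity,
$$\mathbb E_e\exp\big(\langle e,y\rangle^2/(4M^2X(y))\big)\le X(y)^{1/X(y)}<2,$$
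so $\|\langle e,y\rangle\|_{\psi_2}\le2M\sqrt{X(y)}$. Since $|e|\le M$, we have $\mathbb E_{y\sim\gamma}X(y)\le\sqrt2$. Thus $\operatorname{gw}(\Theta_1)\le CM$.

**The second term.** Put $\theta_j(H)=\mathbb E[z'1_H(z)\mid z\in\Omega_j]$, so that the second term of (7) equals $\sum_jp_j\theta_j(H)$. Given the cell, $z'$ is standard Gaussian. By (F1) and the concavity of $I$,
$$\sum_jp_j|\theta_j(H)|\le\sum_jp_jI\big(\gamma(H\mid\Omega_j)\big)\le I(\gamma(H)).\tag{8}$$

For each cell, use (F5) to take an $\eta^2$-net of $\mathcal H$ under $\gamma(\cdot\mid\Omega_j)$. Let $\Theta_2$ be the convex hull of $0$ and the unit vectors $\theta_j(H')/|\theta_j(H')|$, where $H'$ ranges over the net of cell $j$ and $\theta_j(H')\neq0$. There are at most $2^b(C/\eta^2)^{d+1}$ such vectors. Hence $\operatorname{rad}(\Theta_2)\le1$ and $\operatorname{gw}(\Theta_2)\le C\sqrt{b+(d+1)\log(1/\eta)}$.

By (F1), each $\theta_j(H)$ is within $\eta$ of some $\theta_j(H')$ from the net. It is therefore within $2\eta$ of $|\theta_j(H)|\,\Theta_2$. By (8) and convexity, the second term of (7) is within $2\eta$ of $I(\gamma(H))\,\Theta_2$.

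The set $\Theta=\Theta_1+\Theta_2$ has the required properties. ∎

## C Proof of Proposition 1

**Parameters.** Set
$$\delta=(\zeta/2)^3,\qquad\eta=\tfrac15\big(\zeta\delta/(2\pi)\big)^2,\qquad p=(\beta/10)^2,$$
and take $R$ from Lemma 1. Then $R^2\le CL^2\big((d+1)\log(1/\zeta)+b+\log(1/\beta)\big)$. Let $\xi_{\le m}$ denote the first $m$ coordinates of $\xi$. By (2) and the assumption on $m$, the event $\mathcal E=\{|\xi_{\le m}|\ge4R\}$ fails with probability at most $\beta/2$.

Let $\Sigma=\operatorname{diag}(\sigma_j)$, $\Lambda=\operatorname{diag}(\min\{1,\sigma_m/\sigma_j\})$, and $w=\Lambda\Sigma\xi/\sigma_m$. Then $w_j=\xi_j\min\{1,\sigma_j/\sigma_m\}$, so $w$ satisfies (1). On $\mathcal E$, put
$$v=w/|w|,\qquad r=2R/|w|\le\tfrac12 .$$

**Revealing the vector.** Let $Y\sim N(0,\mathrm{Id}-\Lambda^2)$, and let $W_t$ be a standard Brownian motion in $\mathbb R^D$. Take them independent of each other and of $(\xi,\omega)$. Put $u_t=Y+\Lambda W_t$, so that $u_1\sim\gamma$. For $t<1$, define
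$$H_t=\{z:u_t+\sqrt{1-t}\,\Lambda z\in H\},$$
and define $G_t$ likewise. Let $a_t=\gamma(H_t)$ and $c_t=\gamma(G_t)$.

Let $\mathcal B_t$ be the event that (6) fails for $H_t$. Given $u_t$, the set $H_t$ belongs to a fixed affine image of $\mathcal H$, which has complexity $(d,b)$. Since $w$ is independent of $u_t$, Lemma 1 gives
$$\Pr(\mathcal B_t)\le p\quad\text{for every }t<1.\tag{9}$$

Until the last step, fix $(\xi,\omega)$ in $\mathcal E$, and write $\mathbb E'$ and $\Pr'$ for the remaining randomness. We may assume $0<\gamma(H)<1$, since otherwise the quantity to be bounded is zero. Then $a_t,c_t\in(0,1)$ for $t<1$. Both are continuous martingales for the filtration $\mathcal F_t$ generated by $Y$ and $W$. They converge to $1_H(u_1)$ and $1_G(u_1)$ as $t\to1$.

The set $G_t$ is a halfspace with inner normal $v$, so $\chi(G_t)=I(c_t)v$. Differentiating the Gaussian kernel gives
$$da_t=\frac{\langle\chi(H_t),dW_t\rangle}{\sqrt{1-t}},\qquad dc_t=\frac{I(c_t)\langle v,dW_t\rangle}{\sqrt{1-t}}.$$

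**The drift of the potential.** Let $\psi(a,c)$ be the bivariate normal density with correlation $r$, evaluated at $(\Phi^{-1}(a),\Phi^{-1}(c))$. We have
$$\partial_aJ_r=\Phi\Big(\frac{\Phi^{-1}(c)-r\Phi^{-1}(a)}{\sqrt{1-r^2}}\Big),$$
and symmetrically for $\partial_cJ_r$. Differentiating again,
$$\partial_{aa}J_r=-\frac{r\psi}{I(a)^2},\qquad\partial_{ac}J_r=\frac{\psi}{I(a)I(c)},\qquad\partial_{cc}J_r=-\frac{r\psi}{I(c)^2}.$$
Since $r\le\frac12$, we also have $\psi\le\min\{I(a),I(c)\}$. By Itô's formula, $J_r(a_t,c_t)$ has drift
$$\frac{\psi(a_t,c_t)}{1-t}\left[\frac{\langle\chi(H_t),v\rangle}{I(a_t)}-\frac r2-\frac{r\,|\chi(H_t)|^2}{2I(a_t)^2}\right].$$
The stochastic integral is a true martingale, because $a_t$, $c_t$ and the first derivatives of $J_r$ are bounded.

By (F1), the bracket is at most $1$. Outside $\mathcal B_t$, inequality (6) and $R/|w|=r/2$ show that it is also at most $5\eta/I(a_t)$, and hence at most $\sqrt{5\eta/I(a_t)}$. Using $\psi\le\sqrt{I(a_t)I(c_t)}$ outside $\mathcal B_t$ and $\psi\le I(c_t)$ on it, the drift is at most
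$$\frac{\sqrt{5\eta\,I(c_t)}+I(c_t)1_{\mathcal B_t}}{1-t}.\tag{10}$$

To integrate this bound, note that $\Phi^{-1}(c_t)=(\Phi^{-1}(c_0)+\langle v,W_t\rangle)/\sqrt{1-t}$. Let $\tau$ be a stopping time. Given $\mathcal F_\tau$, on $\{\tau<t\}$, this variable is Gaussian with variance $(t-\tau)/(1-t)$. Bounding its density by its maximum and using $\int\sqrt\varphi\le\sqrt{2\pi}$, we obtain
$$\mathbb E'\big[\sqrt{I(c_t)}\mid\mathcal F_\tau\big]\le\sqrt{\frac{1-t}{t-\tau}}.\tag{11}$$

**Waiting until $G$ is likely.** Let $\tau$ be the first $t<1$ with $c_t\ge\delta$, and set $\tau=1$ if there is none. Almost surely, $u_1\in G$ implies $\tau<1$. Optional stopping gives $\Pr'(\tau<1)\le\gamma(G)/\delta$.

The function $J_r$ is continuous on $[0,1]^2$ and equals $ac$ at the corners. Hence $J_r(a_t,c_t)\to1_{H\cap G}(u_1)$ as $t\to1$. Integrate (10) from $\tau$ to $1$, using (11) and $\int_\tau^1((t-\tau)(1-t))^{-1/2}dt=\pi$. This yields
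$$\gamma(H\cap G)\le\mathbb E'\big[1_{\tau<1}J_r(a_\tau,c_\tau)\big]+\frac{\pi\sqrt{5\eta}}{\delta}\gamma(G)+\Xi,\qquad\Xi=\mathbb E'\!\int_0^1\frac{I(c_t)1_{\mathcal B_t}}{1-t}\,dt .$$
The middle term equals $\frac\zeta2\gamma(G)$. If $0<\tau<1$, then $c_\tau=\delta$, and (F2) gives
$$J_r(a_\tau,c_\tau)\le(a_\tau c_\tau)^{2/3}=\delta^{1/3}a_\tau^{2/3}c_\tau^{1/3}\le\tfrac\zeta2(a_\tau+c_\tau).$$
By optional stopping again,
$$\gamma(H\cap G)\le\mathbb E'J_r(a_0,c_0)+\zeta\big(\gamma(H)+\gamma(G)\big)+\Xi.\tag{12}$$

**Comparison with the linear score.** The centered true score is
$$S=\langle\Sigma\xi,u_1\rangle=\langle\Sigma\xi,Y\rangle+\sigma_m|w|\langle v,W_1\rangle .$$
Let $Z=r\langle v,W_1\rangle+\sqrt{1-r^2}\,Z'$, with $Z'$ an independent standard normal variable. Let $E=\{Z>-\Phi^{-1}(a_0)\}$. Conditioning on $Y$ shows that
$$\Pr{}'(E)=\gamma(H),\qquad\Pr{}'(E\cap\{S>\vartheta\})=\mathbb E'J_r(a_0,c_0).$$

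The triple $(Y,Z,S)$ is jointly Gaussian. Put $\hat S=\mathbb E'[S\mid Y,Z]$. On $\mathcal E$,
$$\operatorname{Var}(S-\hat S)=\sigma_m^2(|w|^2-4R^2)\ge\sum_{j>m}\sigma_j^2\xi_j^2+\tfrac34\sigma_m^2|\xi_{\le m}|^2.\tag{13}$$
By (4), the correlation $\hat\rho$ between $S$ and $\hat S$ is therefore at most $\rho$.

The conditional probability of $\{S>\vartheta\}$ given $(Y,Z)$ is an increasing function of $\hat S$. So among events determined by $(Y,Z)$ with probability $\gamma(H)$, a superlevel set of $\hat S$ has the largest intersection with $\{S>\vartheta\}$. Since $E$ is such an event,
$$\mathbb E'J_r(a_0,c_0)\le J_{\hat\rho}\big(\gamma(H),\gamma(G)\big)\le J_\rho\big(\gamma(H),\gamma(G)\big).\tag{14}$$

**Averaging over the query.** We use Cauchy–Schwarz, (9), the bound $I^2\le\sqrt I$, and (11) at time $0$:
$$\mathbb E[1_{\mathcal E}\,\Xi]\le\sqrt p\int_0^1t^{-1/4}(1-t)^{-3/4}\,dt=\pi\sqrt{2p}\le\beta/2 .$$
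The complement of $\mathcal E$ contributes at most $\beta/2$. Together with (12) and (14), this proves the proposition. ∎

## D Proof of Theorem 1

If $m\ge D$, then $\operatorname{Rec}^*_m=1$. Assume $m<D$.

**Rearranging the scores.** Given $q$, let $Z_i$ be $\ell_i(q,x_i)$ standardized to mean zero and variance one. If its variance is zero, let $Z_i$ be an independent standard normal variable. Let $Q_{i,q}$ be the quantile function of $s_i(q,x_i)$ given $q$, and set
$$\tilde s_i=Q_{i,q}(\Phi(Z_i)).$$
Given $q$, the score $\tilde s_i$ has the same law as $s_i(q,x_i)$ and is nondecreasing in $Z_i$. The shortlist of $\tilde s$ uses only $q$, the LeanVec scores, and independent randomness. Thus $\operatorname{Rec}(\tilde s)\le\operatorname{Rec}^*_m$.

We replace $s_i$ by $\tilde s_i$ for $i=1,\dots,n$ in turn. At every stage, the $n$ scores are independent given $q$ and have the same conditional laws. The probability $\pi_i$ that $i$ is shortlisted is therefore the same at all stages, and $\sum_i\pi_i=\kappa$. Similarly, $\pi_i'=\Pr(i\in\mathcal N)$ satisfies $\sum_i\pi_i'=k$.

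**One replacement.** Condition on $q$ and on the collection $\omega$ of all variables belonging to the other items. Among those items, let $\mathcal S'$ be the top $\kappa$ by current score and $\mathcal N'$ the top $k$ by true score. Let $j_1$ and $j_2$ be their respective lowest-ranked members.

Write $X=1\{i\in\mathcal S\}$ and $X'=1\{i\in\mathcal N\}$. When item $i$ enters a list, it displaces the lowest-ranked member. Hence
$$|\mathcal S\cap\mathcal N|=|\mathcal S'\cap\mathcal N'|-X\,1\{j_1\in\mathcal N'\}-X'\,1\{j_2\in\mathcal S'\}+XX'\big(1+1\{j_1=j_2\}\big).$$
The replacement preserves the conditional means of $X$ and $X'$, so only the last term changes in expectation.

Use the coordinates (3) for item $i$. Up to a null set, $\{X'=1\}$ is a halfspace $G$ as in Proposition 1. Before the replacement, $\{X=1\}$ is a superlevel set $H$ of $s_i(q,\cdot)$, so the conditional mean of $XX'$ is $\gamma(H\cap G)$. Afterwards, $\{X=1\}$ is a superlevel set of $Z_i$ with the same probability, so that mean is $J_\rho(\gamma(H),\gamma(G))$.

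By Proposition 1, the replacement lowers $\mathbb E|\mathcal S\cap\mathcal N|$ by at most $2\zeta(\pi_i+\pi_i')+2\beta$. Summing over $i$,
$$\operatorname{Rec}(s)-\operatorname{Rec}(\tilde s)\le\frac{4\zeta\kappa+2n\beta}{k}.$$
Choose $\zeta=\varepsilon k/(8\kappa)$ and $\beta=\varepsilon k/(4n)$. The right side is then $\varepsilon$, and (5) implies the hypothesis of Proposition 1 when $C_0$ is large enough.

**Equal covariances.** Given $q$ and the LeanVec scores, the true scores are $\ell_i+e_i$, where the $e_i$ are i.i.d. centered Gaussians. If they vanish, the LeanVec shortlist contains $\mathcal N$. Otherwise the true scores have no ties, almost surely. If $\ell_i\ge\ell_j$, exchanging $e_i$ and $e_j$ maps the event $\{j\in\mathcal N\}$ into $\{i\in\mathcal N\}$. The $\kappa$ largest LeanVec scores thus have the largest conditional probabilities of belonging to $\mathcal N$, and selecting them is optimal. ∎

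**Noisy coordinates.** With the noise described in Section 3, the conditional expectation of the true score has residual variance at most the right side of (13). Inequality (14) therefore holds with $\rho$ replaced by the correlation of this estimate with the true score. The estimate is jointly Gaussian with the true score and independent of its residual, so the proof above applies unchanged.

## E Proofs of Corollary 1 and Proposition 2

**Lemma 2.** *For an i.i.d. Gaussian database, the LeanVec recall given $q$ satisfies, for every $\lambda\ge1$,*
$$1-2\sqrt{(1-\rho^2)\log(n/k)}\ \le\ \operatorname{Rec}(\ell\mid q)\ \le\ \frac2\lambda+\frac nk\Big(\frac{\lambda^2\kappa k}{n^2}\Big)^{1/(1+\rho)}.$$

*Proof.* The standardized true scores and LeanVec scores form two $\rho$-correlated standard Gaussian vectors in $\mathbb R^n$. If $\rho=0$, we may use independent scores in place of the constant ones without changing the recall.

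For the lower bound, it suffices to take $\kappa=k$. Let $F=\{y:y_1>T\}$, where $T$ is the $k$-th largest of $y_2,\dots,y_n$. Its boundary is the graph of a function whose gradient has norm one almost everywhere, so $\gamma^+(F)=\sqrt2\,\mathbb E\varphi(T)$. The variable $1-\Phi(T)$ has mean $k/n$. Concavity of $I$ then gives $\gamma^+(F)\le\sqrt2\,I(k/n)$. By (F7) and symmetry among the items,
$$1-\operatorname{Rec}(\ell\mid q)\le\frac nk\cdot\frac{I(k/n)\arccos\rho}{\sqrt\pi}.$$
Now use $I(a)\le a\sqrt{2\log(1/a)}$ and $\arccos\rho\le\frac\pi2\sqrt{1-\rho^2}$.

For the upper bound, the $k$-th smallest of $n$ uniform variables has mean below $k/n$. By Markov's inequality, with probability at least $1-1/\lambda$, every true neighbor has its true score in the top $\lambda k/n$ fraction of its distribution. The same holds for the shortlist, with the LeanVec score and $\lambda\kappa/n$. By (F2), the expected number of items in both ranges is at most $n(\lambda^2\kappa k/n^2)^{1/(1+\rho)}$. ∎

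*Proof of Corollary 1.* Here $\xi$ is standard Gaussian. Let $X$ be a convex combination of the $\xi_j^2$, and let $t>0$. Markov's inequality gives $\Pr(X\ge1/t)\le t$, and also
$$\Pr(X\le t)\le e^{1/2}\,\mathbb Ee^{-X/(2t)}\le e^{1/2}(1+1/t)^{-1/2}\le\sqrt{et}.$$
Apply these bounds to the numerator and denominator of (4). With probability at least $0.98$,
$$\Delta_m/C\le1-\rho^2\le C\Delta_m .$$

Part 1 now follows from the lower bound of Lemma 2. For part 2, take $\lambda=100$. Since $(1-\rho)/(1+\rho)\ge(1-\rho^2)/4$, the upper bound of Lemma 2 is at most
$$0.02+10^4\,\frac\kappa k\Big(\frac kn\Big)^{(1-\rho^2)/4}.$$
On the event above, this is at most $0.03$ when $C_1$ is large enough. Hence $\operatorname{Rec}(\ell)\le0.05$. Theorem 1 with $\varepsilon=0.05$ completes the proof. ∎

*Proof of Proposition 2.* Let $t^2=1.9\log n$. With probability tending to one, $\max_i\langle q,x_i\rangle/|q|\ge t$, and then the true neighbor has norm at least $t$. Since $\mathbb Ee^{0.45|x_i|^2}=10^{D/2}$, the expected number of vectors with norm at least $t$ is at most
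$$n\,e^{-0.45t^2}\,10^{D/2}\le n^{0.27}=o(\kappa).$$
With probability tending to one, all of them are shortlisted by the scorer $|x|$. Its recall therefore tends to one.

For LeanVec, $\rho^2$ has the $\operatorname{Beta}(m/2,(D-m)/2)$ distribution. Its mean is at most $1/5$ and its variance is $O(1/D)$, so $\rho\le\frac12$ with probability tending to one. On that event, Lemma 2 with $\lambda=\log n$ bounds the recall by $2/\log n+O\big(n^{-1/9}\log^{4/3}n\big)$, which tends to zero. ∎
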